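# The Price of Following the Perturbed Leader in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well Follow-the-Perturbed-Leader (FTPL) can do in episodic Adversarial Markov Decision Processes (AMDPs) with known transitions, $S$ states, $A$ actions, horizon $H$ and $K$ episodes. Existing bounds for FTPL are polynomially worse than those of Online Mirror Descent (OMD). With full information, we show that part of this gap is unavoidable. For large $K$, the best regret of FTPL over all perturbation distributions is
$$\tilde\Theta\big(H\sqrt K\cdot\min\{H^{1/2},S^{1/4}\}\big),$$
whereas OMD achieves $\tilde O(H\sqrt K)$. The lower bound allows correlated, heavy-tailed, time-varying and transition-dependent noise. With bandit feedback, the gap can be removed. FTPL run on suitable binary surrogate losses attains the minimax regret $\tilde O(H\sqrt{SAK}+H\sqrt{\mathfrak D})$, where $\mathfrak D$ is the total feedback delay. This follows from a black-box reduction from delayed bandit feedback to undelayed full information. For known transitions, these results answer the two questions of Dai, Luo and Chen (2022) about episodic FTPL.

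## 1 Introduction

In an AMDP, an agent moves through a fixed environment whose losses change arbitrarily over time (Even-Dar et al., 2009). There are two classical ways to learn in this model. OMD solves a convex program over occupancy measures in every episode. FTPL adds noise to the cumulative loss and then plans.

Whether the simplicity of FTPL costs regret has remained unresolved. With full information, OMD has regret $\tilde O(H\sqrt K)$ (Zimin and Neu, 2013), while Wang and Dong (2020) prove $\tilde O(H^2\sqrt K)$ for FTPL. With bandit feedback, the FTPL bound of Dai et al. (2022) is $\sqrt H$ times the minimax rate, and its delay term is $\sqrt{HSA}$ times too large. They traced a key difficulty to the fact that occupancy measures are not binary vectors. They then asked whether a different perturbation, or a delay-adapted loss estimator, could do better.

We answer both questions when the transitions are known. The answers involve the quantities
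$$\kappa=\min\{H,\sqrt S\},\qquad \kappa'=\min\{\sqrt H,\sqrt S\}.$$

**Table 1:** Regret in episodic AMDPs with known transitions, up to logarithmic factors.

| Feedback | Result | Regret | Method |
|---|---|---|---|
| Full | Zimin and Neu (2013) | $H\sqrt K$ | OMD |
| Full | Wang and Dong (2020) | $H^2\sqrt K$ | FTPL |
| Full, delayed | **Theorem 3** | $H\sqrt{\kappa(K+\mathfrak D)}$ | FTPL |
| Full, delayed | **Theorem 4** | $\Omega\big(H\sqrt{\kappa(K+\mathfrak D)}\big)$ | FTPL, any noise |
| Bandit, delayed | van der Hoeven et al. (2023) | $H\sqrt{SAK}+H\sqrt{\mathfrak D}$ | OMD type |
| Bandit, delayed | Dai et al. (2022) | $H^{3/2}\sqrt{SA(K+\mathfrak D)}$ | FTPL |
| Bandit, delayed | **Theorem 5** | $H\sqrt{\kappa'SAK}+H\sqrt{\kappa\mathfrak D}$ | FTPL |
| Bandit, delayed | **Theorem 7** | $H\sqrt{SAK}+H\sqrt{\mathfrak D}$ | FTPL, surrogate losses |

Our contributions are the following.

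1. We find the optimal regret of FTPL with full information, with or without delays. The upper bound uses Gumbel noise whose scale varies dyadically along the horizon. The matching lower bound holds for every loss-independent perturbation, already with two actions. It separates FTPL from OMD by a polynomial factor. See Section 3.

2. We show that changing only the perturbation improves the bandit bound of Dai et al. (2022) to at most $\tilde O(H^{5/4}\sqrt{SAK}+H^{3/2}\sqrt{\mathfrak D})$. The second term is the one they asked for. See Section 4.1.

3. We reduce delayed bandit feedback to undelayed full information, at an additive cost of the order of the minimax regret. Together with the first result, this gives an FTPL algorithm that is minimax optimal in $H,S,A,K$ and $\mathfrak D$, up to logarithms. See Section 4.2.

### 1.1 Related Work

**Follow-the-Perturbed-Leader:** The method is due to Hannan (1957) and Kalai and Vempala (2005). Koolen et al. (2010) and Neu and Bartók (2016) discuss its gap to OMD on binary decision sets. Chen and Honda (2026) prove that it is optimal for matroid semi-bandits. We use the smoothing view of Abernethy et al. (2014). Anisotropic Gaussian noise for structured problems is studied in arXiv:2612.49037.

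The closest negative result we know is by Wei (2026). He gives a convex set on which no fixed perturbation satisfies a covariance-based stability inequality. Theorem 4 bounds the regret itself. Its use of orthogonal directions is in the spirit of the obstructions to randomized smoothing of Yang et al. (2020).

**Episodic AMDPs:** Policy optimization now reaches the minimax rate with known transitions and no delays (Li and Tsuchiya, 2026a). The minimax rate with unknown transitions was also found recently (Li and Tsuchiya, 2026b; Zhang, 2026). We do not treat unknown transitions.

**Delayed Feedback:** Lancewicki et al. (2022) and Jin et al. (2022) gave the first bounds for AMDPs, and Lancewicki et al. (2023) analyzed policy optimization. With known transitions, van der Hoeven et al. (2023) match the lower bound $\Omega(H\sqrt{SAK}+H\sqrt{\mathfrak D})$ up to logarithms, by convex optimization with a hybrid regularizer.

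**Gumbel Noise and Planning:** The link between Gumbel noise and soft Bellman equations goes back to Rust (1987). Our Lemma 9 adapts to MDPs an observation of Comets about last passage percolation, recorded by Corwin (2023).

## 2 Preliminaries

**General Notations:** Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$. Operations on vectors in $\mathbb R^{\mathcal X}$ are coordinatewise. The notation $\tilde O$ hides powers of $\iota=\lceil\log_2(8HSAK)\rceil$. A standard Gumbel variable $G$ has density $\exp(-x-e^{-x})$, so $e^{-G}$ is exponential with mean one.

**Episodic AMDPs:** Each episode starts at $s^1$ and lasts $H$ steps. The transitions $P^h(\cdot\mid s,a)$ are known. A policy $\pi$ has occupancy measure $\mu_\pi\in[0,1]^{\mathcal X}$, where $\mu_\pi^h(s,a)$ is the probability of taking $(s,a)$ at step $h$. Its value under a loss $\ell$ is $V(\pi;\ell)=\langle\mu_\pi,\ell\rangle$. An oblivious adversary fixes $\ell_1,\dots,\ell_K\in[0,1]^{\mathcal X}$. With $\mu^*$ the occupancy measure of a best policy in hindsight, the regret is
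$$\mathcal R_K=\mathbb E\sum_{k=1}^K\langle\mu_{\pi_k}-\mu^*,\ell_k\rangle.$$

**Feedback:** Full information reveals $\ell_k$. Bandit feedback reveals only the losses along the agent's trajectory. The feedback arrives at the end of episode $k+d_k$, where the delays are oblivious and $\mathfrak D=\sum_kd_k$ is known. Thus episode $k$ can use the feedback from $\Omega_k=\{k':k'+d_{k'}<k\}$.

**Perturbed Leaders:** For $\theta\in\mathbb R^{\mathcal X}$, let $\pi(\theta)$ be a deterministic policy maximizing $\langle\mu_\pi,\theta\rangle$. Computing it is one *planning call*.

**Definition 1.** A *full-information FTPL algorithm* plays $\pi(z_k-\sum_{k'\in\Omega_k}\ell_{k'})$, where the law of $(z_1,\dots,z_K)$ does not depend on the losses. This law is otherwise arbitrary and may depend on the transitions, the delays and $K$. Ties may be broken using any information available to the agent.

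## 3 FTPL for Episodic AMDPs with Full Information

### 3.1 Upper Bound

Let $w_h$ be the largest power of two dividing $h$, so that $(w_h)=(1,2,1,4,1,2,1,8,\dots)$. Our perturbation is
$$z^h(s,a)=\sigma_hG^h(s,a),\qquad \sigma_h=w_h/\eta,\tag{1}$$
with independent standard Gumbel variables $G^h(s,a)$. Since $\sum_hw_h\le H\iota$, the total noise exceeds that of a uniform scale by only a logarithmic factor. Yet any $m$ consecutive steps contain one with $w_h>m/2$.

> **Algorithm 1: FTPL with Dyadic Gumbel Perturbations**
>
> **Require:** noise parameter $\eta$; with bandit feedback, a resampling parameter $L$.
>
> For $k=1,\dots,K$:
> 1. Let $\theta=-\sum_{k'\in\Omega_k}\hat\ell_{k'}$. Draw a fresh $z$ from (1) and play $\pi(\theta+z)$.
> 2. With full information, set $\hat\ell_k=\ell_k$ when the feedback arrives.
> 3. With bandit feedback, use Geometric Resampling (GR; Neu and Bartók, 2016). Simulate $L$ independent copies of the episode, each with a fresh perturbation. Let $M_k^h$ be the index of the first copy that takes $(s_k^h,a_k^h)$ at step $h$, or $L$ if there is none. When the feedback arrives, set $\hat\ell_k^h(s,a)=M_k^h\,\ell_k^h(s,a)\,\mathbf 1[(s,a)=(s_k^h,a_k^h)]$.

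**Analysis Sketch:** Define the convex potential and the mean occupancy measure
$$\Phi(\theta)=\mathbb E\max_\pi\langle\mu_\pi,\theta+z\rangle,\qquad q(\theta)=\mathbb E\,\mu_{\pi(\theta+z)}=\nabla\Phi(\theta).$$
The stability term of a loss $\lambda$ is
$$B_\theta(\lambda)=\Phi(\theta-\lambda)-\Phi(\theta)+\langle q(\theta),\lambda\rangle.$$

Dai et al. (2022) asked whether $\langle q(\theta)-q(\theta-\lambda),\lambda\rangle\le C\eta\,\mathbb E\langle\mu_{\pi(\theta+z)},\lambda\rangle^2$ can hold for some constant $C$. It fails for every $C$, for their noise and for ours. Put a unit loss on one action of a final-step state that every policy reaches with probability $\varepsilon$. The left side is proportional to $\varepsilon$, and the right side to $\varepsilon^2$.

We instead bound the Hessian of $\Phi$ in two ways. First, max-stability of the Gumbel law shows that $\Phi$ is an average of soft value functions. Their curvature is at most $\eta$ times the variance of a trajectory's loss, which gives the factor $H$ in $\kappa$.

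Second, losses at step $j$ affect decisions at step $i<j$ only through the value function at any one intermediate step. This is a vector in $\mathbb R^S$, and at some intermediate step it carries noise of scale about $(j-i)/\eta$. Hence steps $i$ and $j$ interact with strength $\tilde O(\eta\sqrt S/(j-i))$. Summing over $j$ gives the factor $\sqrt S$.

**Lemma 2 (Single-Step Stability).** *Let $\beta=6\iota^2\kappa\eta$ and $\alpha=12\iota^3\kappa'\eta$. For every $\theta$:*

*(a) if $v\in[0,1]^{\mathcal X}$ and $c>0$, then $B_\theta(cv)\le\beta Hc^2$;*

*(b) if $\lambda\in[0,2^\iota]^{\mathcal X}$ has at most $H$ nonzero entries, then $B_\theta(\lambda)\le\alpha(\langle q(\theta),\lambda^2\rangle+H)$.*

This lemma is proved in Appendix B, and the following theorem in Appendix C.

**Theorem 3.** *With full information, Algorithm 1 with $\eta=1/\sqrt{\kappa(K+\mathfrak D)}$ has $\mathcal R_K=\tilde O\big(H\sqrt{\kappa(K+\mathfrak D)}\big)$.*

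### 3.2 Lower Bound

**Analysis Sketch:** The hard MDP has $N\approx\kappa^2$ *hubs* and $2N$ *lanes*. Each hub splits the lanes into two halves, and its two actions lead to a random lane in the corresponding half. The splits of different hubs are orthogonal. In a lane, the agent may stay or return to a hub.

Suppose an algorithm has worst-case regret $R$. Then its noise along any fixed policy is typically $O(R)$. A policy can visit hubs $\Omega(H)$ times, so a typical hub action carries noise $O(R/H)$. The noise on the lanes largely averages out, and contributes $O(R/\sqrt N)$ to a typical split.

A typical hub decision is therefore protected by noise of only $O(R/\kappa)$, although it determines $\Omega(H)$ loss. Oscillating around this decision causes regret $\Omega(KH^2\kappa/R)$, which forces $R=\Omega(H\sqrt{\kappa K})$. Appendix D gives the proof, including the treatment of heavy tails and time-varying noise.

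**Theorem 4.** *Let $S\ge3$, $H\ge128$, $d\ge0$ and $K\ge(d+1)H^2\kappa^5$. There is an MDP with at most $S$ states and two actions with the following property. When all delays equal $d$, every full-information FTPL algorithm has, on some oblivious loss sequence,*
$$\mathcal R_K=\Omega\big(H\sqrt{\kappa(d+1)K}\big)=\Omega\big(H\sqrt{\kappa(K+\mathfrak D)}\big).$$
*The implied constant is absolute.*

For example, when $S\ge H^2$ and there are no delays, FTPL needs regret $\Omega(H^{3/2}\sqrt K)$, while OMD achieves $O(H\sqrt{K\ln(SA)})$.

## 4 FTPL for Episodic AMDPs with Delayed Bandit Feedback

### 4.1 Standard Loss Estimators

A GR estimator has at most $H$ nonzero entries, so Lemma 2(b) applies to it. Delays create a circular dependence. The stability of a late estimator depends on how far the policy moved while waiting for it, and this movement depends on the stability of other estimators. We bound each quantity by the other and solve the two inequalities in Appendix C.

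**Theorem 5.** *With delayed bandit feedback, Algorithm 1 with $\eta=1/(96\iota^4\sqrt{\kappa'SAK+\kappa\mathfrak D})$ and $L=\lceil\sqrt{SAK/\kappa'}\rceil$ has*
$$\mathcal R_K=\tilde O\big(H\sqrt{\kappa'SAK}+H\sqrt{\kappa\mathfrak D}\big).$$

### 4.2 Binary Surrogate Losses

By Theorem 4, no choice of noise gives the optimal delay term, even with full information. We therefore change the losses that FTPL receives.

We keep an unnormalized exponential weight $p_k(x)$ for each $x\in\mathcal X$. These weights ignore the transitions and absorb the noisy, late estimators. FTPL receives loss 1 on the coordinates that it visits more often than $p_k$ prescribes, and loss 0 elsewhere. The weights are pushed in the opposite direction, towards FTPL. The surrogate losses are bounded, and they are available without delay.

> **Algorithm 2: FTPL with Binary Surrogate Losses**
>
> **Parameters:** $\eta=1/\sqrt{SAK}$, $L=\lceil\sqrt{SAK}\rceil$, $\eta'=1/(10L+3\sqrt{\mathfrak D})$.
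>
> For $k=1,\dots,K$:
> 1. Let $\theta_k=-\sum_{k'<k}u_{k'}$. Draw a fresh $z$ from (1) and play $\pi(\theta_k+z)$.
> 2. Construct $\hat\ell_k$ by GR as in Algorithm 1.
> 3. Let $p_k=\frac1{SA}\exp\big(\eta'\sum_{k'<k}(3u_{k'}-1)-\eta'\sum_{k'\in\Omega_k}\hat\ell_{k'}\big)$.
> 4. From separate random samples, compute an estimate $\hat q_k$ of $q_k=q(\theta_k)$, as in Appendix E.2.
> 5. Set $u_k=\mathbf 1[\hat q_k>p_k]$.

The construction is related to the reduction from constrained to unconstrained learning of Cutkosky and Orabona (2018), with a full-information learner in place of the projection. Its analysis, in Appendix E, uses nothing specific to FTPL.

**Theorem 6 (Reduction).** *In Algorithm 2, replace FTPL by any algorithm that draws its policy afresh from a distribution determined by $u_1,\dots,u_{k-1}$. Let $q_k$ be its mean occupancy measure, and suppose $\sum_k\langle q_k-\mu_\pi,u_k\rangle\le R$ for all binary loss sequences and all $\pi$. Let $\hat q_k$ be any function of $u_1,\dots,u_{k-1}$ and separate randomness. Then, with delayed bandit feedback,*
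$$\mathcal R_K\le3R+3\sum_{k=1}^K\mathbb E\|\hat q_k-q_k\|_1+O\big(H(\sqrt{SAK}+\sqrt{\mathfrak D})\ln(eSA)\big).$$

Since $\kappa\le\sqrt S$, Lemma 2 gives $R=\tilde O(H\sqrt{SAK})$ however large $H$ is.

**Theorem 7.** *With delayed bandit feedback, Algorithm 2 has*
$$\mathcal R_K=\tilde O\big(H\sqrt{SAK}+H\sqrt{\mathfrak D}\big).$$
*It makes $O(\sqrt{(H+SA)K})$ planning calls per episode on average.*

For comparison, the known-transition algorithm of Dai et al. (2022) makes up to about $\sqrt{HSAK}$ calls per episode, though only $O(HSA)$ in expectation. When $H\le SA$, the reduction also gives the minimax rate without repeated planning.

**Corollary 8.** *There is an algorithm that makes one backward and one forward pass through the MDP per episode and has $\mathcal R_K=\tilde O\big(H\sqrt{(SA+H)K}+H\sqrt{\mathfrak D}\big)$ with delayed bandit feedback.*

## 5 Conclusion

With full information, following the perturbed leader costs a factor $\tilde\Theta(\min\{H^{1/2},S^{1/4}\})$ in regret. With bandit feedback and surrogate losses, it costs only logarithmic factors, even under delays.

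Three questions remain. We do not know whether the factor $\sqrt{\kappa'}$ in Theorem 5 is necessary for standard estimators. Our lower bound does not cover perturbations that adapt to past losses, such as those of Wei (2026). Finally, our reduction estimates occupancy measures in $\ell_1$, which is an obstacle to reaching the minimax rate with unknown transitions.

---

# Supplementary Materials

## A Notations

- We write $\mathcal H(\theta)=\nabla^2\Phi(\theta)$, which exists by Lemma 9. The derivative with respect to $\theta$ in direction $v$ is $\partial_v$.
- Every mean occupancy measure has total mass $H$. Hence $\langle q-q',v\rangle\le\frac12\|q-q'\|_1$ for $v\in[0,1]^{\mathcal X}$, with equality for $v=\mathbf 1[q>q']$.
- The function $B_\theta$ is nonnegative and convex. Expanding its definition gives
$$B_\theta(\lambda+\lambda')=B_\theta(\lambda)+\langle q(\theta)-q(\theta-\lambda),\lambda'\rangle+B_{\theta-\lambda}(\lambda').\tag{2}$$

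## B Analysis of the Perturbation (Lemma 2)

### B.1 Perturbed Planning as Soft Planning

Let $\xi^h(s)$ be independent standard Gumbel variables. Put $U^{H+1}=0$ and
$$Q^h(s,a)=\theta^h(s,a)+\sum_{s'}P^h(s'\mid s,a)U^{h+1}(s'),\qquad U^h(s)=\sigma_h\ln\sum_ae^{Q^h(s,a)/\sigma_h}+\sigma_h\xi^h(s).\tag{3}$$
Let $\rho$ be the randomized policy with $\rho^h(a\mid s)\propto e^{Q^h(s,a)/\sigma_h}$.

**Lemma 9.** *We have $\Phi(\theta)=\mathbb E\,U^1(s^1)$. For every fixed $\xi$, the gradient of $U^1(s^1)$ in $\theta$ is $\mu_\rho$, and*
$$0\le\partial_v^2U^1(s^1)\le\eta\,\mathbb E_\rho\Big[\Big(\sum_hv^h(s^h,a^h)\Big)^2\Big].\tag{4}$$
*Consequently $\Phi$ is twice continuously differentiable, derivatives commute with the expectation over $\xi$, and $q(\theta)=\mathbb E\mu_\rho$.*

*Proof.* For constants $c_a$ and independent standard Gumbel variables $G_a$,
$$\Pr\Big[\max_a(c_a+\sigma G_a)\le x\Big]=\exp\Big(-e^{-x/\sigma}\sum_ae^{c_a/\sigma}\Big).$$
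This is the distribution function of $\sigma\ln\sum_ae^{c_a/\sigma}+\sigma G$.

Consider the optimal values for the reward $\theta+z$. Given the values at step $h+1$, the values at step $h$ are independent across states, and each has the law prescribed by (3). By backward induction, the vector of optimal values at step $h$ has the law of $U^h$. This proves the first claim.

Differentiating (3) once gives the Bellman equations of $\rho$ for the reward $v$. Thus $\partial_vQ^h=Q_v^h$ and $\partial_vU^h=V_v^h$ are the action values and values of $\rho$ for $v$. Differentiating again gives
$$\partial_v^2U^h(s)=\sum_a\rho^h(a\mid s)\,\partial_v^2Q^h(s,a)+\sigma_h^{-1}\operatorname{Var}_{a\sim\rho^h(\cdot\mid s)}Q_v^h(s,a).$$
Unrolling this recursion,
$$\partial_v^2U^1(s^1)=\sum_h\sigma_h^{-1}\,\mathbb E_\rho\big[(Q_v^h(s^h,a^h)-V_v^h(s^h))^2\big].$$
The differences $Q_v^h-V_v^h$ are among the increments of the Doob martingale of $\sum_hv^h(s^h,a^h)$. Orthogonality of these increments and $\sigma_h^{-1}\le\eta$ give (4). The first and second derivatives are continuous and uniformly bounded, so dominated convergence gives the last sentence. ∎

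### B.2 Bounding the Interaction between Distant Steps

**Lemma 10.** *Let $i<h\le j$, and let $u,v\in[0,1]^{\mathcal X}$ be supported on steps $i$ and $j$ respectively. Then*
$$u^\top\mathcal H(\theta)v\le\frac{\sqrt{6S\iota}}{\sigma_h}\big(\langle q(\theta),u\rangle+2^{-4\iota}\big).$$

*Proof.* The left side equals $\partial_v\mathbb EF$, where $F=\langle\mu_\rho,u\rangle\in[0,1]$. By (3), $F$ is a function of $U^h$ and of the coordinates of $\theta$ and $\xi$ before step $h$. Thus moving $\theta$ in direction $v$ affects $F$ only through $U^h$.

Condition on all of $\xi$ except $\xi^h$. Then $U^h=C(\theta)+\sigma_h\xi^h$ for a deterministic smooth function $C$, and $\partial_vC=V_v^h\in[0,1]^{\mathcal S}$. To first order, moving $\theta$ in direction $v$ therefore shifts $\xi^h$ in direction $V_v^h/\sigma_h$. This vector is nonnegative and has Euclidean norm at most $\sqrt S/\sigma_h$. Apply Lemma 18 and average over the conditioning. ∎

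### B.3 Proof of Lemma 2

**Lemma 11.** *For all $\theta$ and $v\in[0,1]^{\mathcal X}$,*
$$v^\top\mathcal H(\theta)v\le6\iota^2\kappa\eta\,\big(\langle q(\theta),v\rangle+2^{-4\iota}H\big).$$
*If $v$ has at most $H$ nonzero entries, the same holds with $\kappa'$ in place of $\kappa$.*

*Proof.* We prove the bound with $\kappa$ replaced by $H$, by $\sqrt S$, and, for sparse $v$, by $\sqrt H$.

*The factor $H$.* The sum in (4) lies in $[0,H]$. Hence $v^\top\mathcal Hv\le\eta H\langle q,v\rangle$.

*The factor $\sqrt S$.* Let $v_i$ be the restriction of $v$ to step $i$. By (4), $v_i^\top\mathcal Hv_i\le\eta\langle q,v_i\rangle$. For $i<j$, some $h\in(i,j]$ is divisible by $2^{\lfloor\log_2(j-i)\rfloor}$, and we apply Lemma 10 with that $h$. Since $\sum_{m=1}^{H-1}2^{-\lfloor\log_2m\rfloor}\le\iota$,
$$v^\top\mathcal Hv=\sum_iv_i^\top\mathcal Hv_i+2\sum_{i<j}v_i^\top\mathcal Hv_j\le\eta\big(1+2\iota\sqrt{6S\iota}\big)\big(\langle q,v\rangle+2^{-4\iota}H\big).$$
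Here $1+2\iota\sqrt{6S\iota}\le6\iota^2\sqrt S$.

*The factor $\sqrt H$.* Let $F=\langle\mu_{\pi(\theta+z)},v\rangle/H\in[0,1]$, so that $v^\top\mathcal Hv=H\,\partial_v\mathbb EF$. Moving $\theta$ in direction $v$ shifts the Gumbel variables in (1) in direction $(v^h/\sigma_h)_h$. For sparse $v$, this vector has norm at most $\eta\sqrt H$. Lemma 18 gives $v^\top\mathcal Hv\le\eta\sqrt{6H\iota}\,(\langle q,v\rangle+2^{-4\iota}H)$. ∎

*Proof of Lemma 2.* By convexity of $\Phi$, the function $t\mapsto\langle q(\theta-tv),v\rangle$ is nonincreasing. Taylor's formula and Lemma 11 give
$$B_\theta(cv)=\int_0^c(c-t)\,v^\top\mathcal H(\theta-tv)v\,dt\le\frac{\beta c^2}2\big(\langle q(\theta),v\rangle+2^{-4\iota}H\big).\tag{5}$$
This proves (a). For sparse $v$, inequality (5) holds with $\beta'=6\iota^2\kappa'\eta$ in place of $\beta$.

For (b), let $\lambda_0=\lambda\mathbf 1[\lambda\le1]$ and $\lambda_r=\lambda\mathbf 1[2^{r-1}<\lambda\le2^r]$ for $r=1,\dots,\iota$. Put $I=\iota+1$. Use convexity of $B_\theta$, and then (5) with $v=2^{-r}\lambda_r$ and $c=I2^r$:
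$$B_\theta(\lambda)\le\frac1I\sum_{r=0}^\iota B_\theta(I\lambda_r)\le\frac{I\beta'}2\sum_{r=0}^\iota\big(2^r\langle q(\theta),\lambda_r\rangle+4^r2^{-4\iota}H\big).$$
We have $\langle q(\theta),\lambda_0\rangle\le H$, and $2^r\lambda_r\le2\lambda_r^2$ for $r\ge1$, and $\sum_r4^r\le2^{4\iota}$. So the right side is at most $I\beta'(\langle q(\theta),\lambda^2\rangle+H)$. Finally, $I\beta'\le\alpha$. ∎

## C Analysis of Algorithm 1 (Theorems 3 and 5)

### C.1 Regret Decomposition

As in Joulani et al. (2016), relabel the episodes $n=1,\dots,K$ in order of their arrival times $k+d_k$. Let $\theta_n=-\sum_{n'\le n}\hat\ell_{n'}$ and $q_n=q(\theta_n)$. Episode $n$ is played with $\theta_{a_n}$ for a deterministic $a_n\le n-1$. Put $\delta_n=n-1-a_n$.

The sum $\sum_n\delta_n$ counts only pairs of episodes whose intervals $[k,k+d_k]$ intersect, and it counts each pair at most once. An episode $k$ intersects at most $d_k$ later ones. Hence $\sum_n\delta_n\le\mathfrak D$.

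The estimator $\hat\ell_n$ is a function of $\theta_{a_n}$ and of independent randomness belonging to its own episode. Let $\bar\ell_n=\mathbb E[\hat\ell_n\mid\hat\ell_1,\dots,\hat\ell_{n-1}]$. Then $0\le\bar\ell_n\le\ell_n$, using Lemma 17 in the bandit case. Therefore
$$\mathcal R_K\le\underbrace{\mathbb E\sum_n\langle q_{a_n},\ell_n-\bar\ell_n\rangle}_{\text{GR error}}+\underbrace{\mathbb E\sum_n\langle q_{n-1}-\mu^*,\hat\ell_n\rangle}_{\text{undelayed regret}}+\underbrace{\mathbb E\sum_n\langle q_{a_n}-q_{n-1},\bar\ell_n\rangle}_{\text{drift}}.$$
The GR error is zero with full information. With bandit feedback it is at most $HSAK/L$, by Lemma 17. Define
$$b_n=\mathbb EB_{\theta_{n-1}}(\hat\ell_n),\qquad\Delta_n=\mathbb E\|q_{a_n}-q_{n-1}\|_1.$$
The drift is at most $\frac12\sum_n\Delta_n$.

### C.2 Bounding the Undelayed Regret

**Lemma 12.** *For any vectors $\lambda_1,\dots,\lambda_K$ and any policy $\pi$, with $\theta_n=-\sum_{n'\le n}\lambda_{n'}$,*
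$$\sum_n\langle q(\theta_{n-1})-\mu_\pi,\lambda_n\rangle\le\frac{H\iota^2}\eta+\sum_nB_{\theta_{n-1}}(\lambda_n).$$

*Proof.* By telescoping, the left side equals $\Phi(0)-\Phi(\theta_K)+\langle\mu_\pi,\theta_K\rangle+\sum_nB_{\theta_{n-1}}(\lambda_n)$. Maximizing the noise separately at each step gives $\Phi(0)\le\sum_h\sigma_h(\ln(SA)+\mathbb EG)$. Evaluating at $\pi$ gives $\Phi(\theta_K)\ge\langle\mu_\pi,\theta_K\rangle+\sum_h\sigma_h\mathbb EG$. Finally, $\ln(SA)\sum_h\sigma_h\le H\iota^2/\eta$. ∎

### C.3 Bounding the Drift

**Lemma 13.** $\sum_n\Delta_n\le8\beta H\mathfrak D+2\iota\sum_nb_n$.

*Proof.* Fix $a\ge0$ and $l\ge1$ with $a+l\le K$, and let $M=\max_{a\le e\le a+l}\mathbb E\|q_a-q_e\|_1$. For such an $e$, apply (2) at $\theta_a$ with $\lambda=\theta_a-\theta_e$ and $\lambda'=2l\,\mathbf 1[q_e>q_a]$. The left side of (2) is nonnegative, so Lemma 2(a) gives
$$l\,\|q_a-q_e\|_1\le B_{\theta_a}(\lambda)+4\beta Hl^2.$$
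Repeated use of (2) also gives
$$B_{\theta_a}(\lambda)=\sum_{n=a+1}^e\Big(B_{\theta_{n-1}}(\hat\ell_n)+\langle q_a-q_{n-1},\hat\ell_n\rangle\Big).$$
Each inner product has expectation $\mathbb E\langle q_a-q_{n-1},\bar\ell_n\rangle\le M/2$. Taking expectations and maximizing over $e$,
$$lM\le\sum_{n=a+1}^{a+l}b_n+\frac{lM}2+4\beta Hl^2,\qquad\text{so}\qquad M\le8\beta Hl+\frac2l\sum_{n=a+1}^{a+l}b_n.$$

For $\delta_j\ge1$, take $a=a_j$ and $l=\delta_j$. Every $n$ in the last sum satisfies $1\le j-n\le l$. Thus
$$\Delta_j\le8\beta H\delta_j+2\sum_{n<j}\frac{b_n}{j-n},$$
which also holds when $\delta_j=0$. Sum over $j$ and use $1+\ln K\le\iota$. ∎

### C.4 Proofs of Theorems 3 and 5

Combining the three terms,
$$\mathcal R_K\le\text{GR error}+\frac{H\iota^2}\eta+4\beta H\mathfrak D+(1+\iota)\sum_nb_n.\tag{6}$$

*Proof of Theorem 3.* Lemma 2(a) gives $b_n\le\beta H$. Hence (6) is $\tilde O(H/\eta+\eta\kappa H(K+\mathfrak D))$. Substitute $\eta$. ∎

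*Proof of Theorem 5.* The estimator $\hat\ell_n$ has at most $H$ nonzero entries, each at most $L\le2^\iota$. By Lemmas 2(b) and 17,
$$b_n\le\alpha\Big(H+\mathbb E\sum_xq_{n-1}(x)\min\{2/q_{a_n}(x),L\}\Big)\le\alpha(3HSA+L\Delta_n).$$
The parameters satisfy $\alpha L\le1/(4\iota)$. Summing over $n$ and using Lemma 13,
$$\sum_nb_n\le3\alpha HSAK+\frac{2\beta H\mathfrak D}\iota+\frac12\sum_nb_n.$$
Thus $\sum_nb_n\le6\alpha HSAK+4\beta H\mathfrak D/\iota$, and (6) is
$$\tilde O\Big(\frac{HSAK}L+\frac H\eta+\eta H(\kappa'SAK+\kappa\mathfrak D)\Big).$$
Substitute $\eta$ and $L$. ∎

## D Analysis of the Lower Bound (Theorem 4)

### D.1 The Construction

**The MDP.** Let $N=2^r$ be the largest power of two with $N\le\min\{S/3,H^2\}$, and let $\nu=\sqrt N$. Then $\kappa/\sqrt6\le\nu\le\kappa$ and $r\le2\log_2H\le H/8$.

The states are $N$ hubs $i\in\{0,1\}^r$ and $2N$ lanes $y=(x,b)\in\{0,1\}^r\times\{\pm1\}$. Let $\chi_i(x,b)=b(-1)^{i\cdot x}$. These $N$ vectors are orthogonal, and each takes each sign on exactly $N$ lanes. The initial state is the lane $(0,+1)$, and the transitions are as follows.

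- In lane $(x,b)$ at a step $h\le r$, the two actions set the $h$-th bit of $x$ to 0 or to 1.
- In lane $(x,b)$ at a later step, *stay* keeps the state and *leave* moves to hub $x$.
- At hub $i$, action $\pm$ moves to a uniformly random lane with $\chi_i(y)=\pm1$.

Let $J=\{r+4,r+6,\dots\}\cap[1,H/2]$. Then $|J|\ge(H/2-r-4)/2\ge H/8$.

**Reference policies.** Each of the following policies plays its subscript at every hub.

- $\pi^{\rm hub}_\pm$ writes $x=0$ and then always leaves. At each step in $J$, it is at a uniformly random hub.
- $\pi^{\rm lane}_\pm$ writes $x=0$, leaves at step $r+1$, and stays afterwards. From step $r+3$ on, it is in a uniformly random lane with $b=\pm1$.
- For $h\in J$, $\pi^{h,i}_\pm$ writes $x=i$ and leaves only at step $h-1$. It reaches hub $i$ at step $h$ along a deterministic path.

Under each reference policy, every nonzero state probability is at least $1/(2N)$.

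**Parameters.** Let
$$m=d+1,\qquad W=\Big\lfloor\tfrac1{64}\sqrt{mK/\nu}\Big\rfloor,\qquad c=\lfloor WH\nu/120\rfloor.$$
Episode $k$ sees the losses of episodes $1,\dots,k-m$. Since $K\ge mH^2\nu^5$ and $H\ge128$, we have
$$m\le W\le K/64,\qquad1\le c\le K/(7680N),\qquad c=\Omega(H\sqrt{\nu mK}).$$

**The losses.** Draw $h\in J$, a hub $i$, and a real number $t\in[-W,W]$, uniformly and independently. Define two vectors, each zero where not specified.

- $\ell^{\rm base}$ equals 1 on actions that disagree with $\pi_+^{h,i}$ before step $h$, and on *leave* after step $h$.
- $v$ equals $\chi_i(y)$ on both actions of lane $y$ at every step after $h$.

The first $c$ episodes have loss $\ell^{\rm base}$. The next $2W$ have loss $\frac12(1+\frac tWv)$. These episodes end by time $K/2$.

Starting at episode $\lceil K/2\rceil+1$, there are $\lfloor K/(8m)\rfloor$ cycles. Each cycle draws a fresh uniform sign $\epsilon$ and consists of four blocks of $m$ episodes, with losses
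$$0,\qquad\tfrac12(1+\epsilon v),\qquad0,\qquad\tfrac12(1-\epsilon v).$$
All other episodes have zero loss. Let $\mathcal K$ be the set of episodes in fourth blocks. Then $|\mathcal K|\ge K/16$, and $k-m\ge K/2$ for all $k\in\mathcal K$.

### D.2 Bounding the Noise along a Fixed Policy

Fix an FTPL algorithm, and let $R$ be its worst-case regret on this MDP. Let $\zeta_k^h(s,a)$ be the optimal action value minus the optimal state value for the loss $-z_k$. Then $\zeta_k\ge0$, and at every step each state has an action with $\zeta_k=0$.

Telescoping the Bellman equations shows that $V(\pi;-z_k)-V(\pi;\zeta_k)$ does not depend on $\pi$. So the algorithm minimizes the observed cumulative loss plus $\zeta_k$.

**Lemma 14.** *Let $k$ be uniform on $\mathcal K$. Every reference policy $\pi^\circ$ satisfies $\Pr[V(\pi^\circ;\zeta_k)>c/32]\le512R/c$.*

*Proof.* Let $\ell^\circ$ be the indicator of actions that disagree with $\pi^\circ$, and put $\varphi_k(j)=\min_\pi V(\pi;j\ell^\circ+\zeta_k)$. Then $\varphi_k(0)=0$, and any minimizer at $j$ has $V(\pi;\ell^\circ)\ge\varphi_k(j+1)-\varphi_k(j)$.

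A policy that agrees with $\pi^\circ$ wherever $\pi^\circ$ goes has the same occupancy measure. For any other policy, the first step of disagreement shows that $V(\pi;\ell^\circ)\ge1/(2N)$. Hence
$$\varphi_k(j)\ge\min\{V(\pi^\circ;\zeta_k),\,j/(2N)\}.$$

For each $k_0\in\{0,\dots,K-1\}$, consider the loss sequence that is zero up to episode $k_0$ and equals $\ell^\circ$ afterwards. Since $\pi^\circ$ has no loss, the algorithm's total expected loss is at most $R$. An episode $k\ge k_0+m$ sees $j=k-m-k_0$ copies of $\ell^\circ$. The law of $\zeta_k$ is the same for all these sequences. Summing over $k_0$ and telescoping in $j$ therefore gives
$$KR\ge\sum_{k\in\mathcal K}\mathbb E\,\varphi_k(k-m+1)\ge\sum_{k\in\mathcal K}\mathbb E\min\{V(\pi^\circ;\zeta_k),\,K/(4N)\}.$$
Now use $|\mathcal K|\ge K/16$, $c/32\le K/(4N)$ and Markov's inequality. ∎

### D.3 Finding a Weakly Perturbed Decision

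For given $k,h,i$, define the concave piecewise linear function
$$\psi(\tau)=\min_\pi V(\pi;\,c\ell^{\rm base}+\zeta_k+\tau v).$$

**Lemma 15.** *Suppose $R\le c/10240$. With probability at least $1/2$ over a uniform $k\in\mathcal K$, the noise $\zeta_k$ and the pair $(h,i)$,*
$$2\psi(0)-\psi(W/2)-\psi(-W/2)\ge WH/6.$$

*Proof.* Write $\zeta=\zeta_k$. Let $\mathcal E$ be the event that the four policies $\pi^{\rm hub}_\pm,\pi^{\rm lane}_\pm$ all have $V(\pi;\zeta)\le c/32$. This event does not involve $(h,i)$. Let $\mathcal E'$ be the event that $V(\pi_+^{h,i};\zeta)\le c/32$. By Lemma 14, $\Pr[\mathcal E\cap\mathcal E']\ge3/4$.

*Bounding the lane values.* Fix $\zeta$ satisfying $\mathcal E$. Let $Z(y)=\sum_{h'\ge r+3}\zeta^{h'}(y,\text{stay})$. The two lane policies give
$$\frac1N\sum_yZ(y)\le c/16.\tag{7}$$
Let $C(y)$ be the optimal cost-to-go from lane $y$ at step $h+1$ for the loss $c\ell^{\rm base}+\zeta$. It does not depend on $i$. Staying forever shows that $0\le C(y)\le Z(y)$.

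We also have $C(y)\le2c$ for every $y$. To see this, take actions with $\zeta=0$ until the first *leave*, which costs $c$. Then take a hub action with $\zeta=0$ and stay forever. By (7), this last part costs at most $c/16$ in expectation.

*Comparing the two hub actions.* Let $\pi_\pm$ follow $\pi_\pm^{h,i}$ through step $h$ and then act optimally for $c\ell^{\rm base}+\zeta$. Let $\Gamma$ be the absolute difference of their values under this loss. Then
$$\Gamma\le\zeta^h(i,+)+\zeta^h(i,-)+\frac1N|\langle\chi_i,C\rangle|.$$
By the bounds on the two hub policies, the first two terms together have average at most $c/(16|J|)\le c/\nu$ over $(h,i)$. For each $h$, Bessel's inequality gives
$$\sum_i\langle\chi_i,C\rangle^2\le2N\|C\|_2^2\le16N^2c^2.$$
So the third term has average at most $4c/\nu$. By Markov's inequality, $\Gamma>20c/\nu$ for at most a quarter of the pairs $(h,i)$. Thus, with probability at least $1/2$, both $\mathcal E$ and $\mathcal E'$ hold and
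$$\Gamma\le20c/\nu\le WH/6.$$
We work on this event from now on.

*Bounding $\psi$.* A policy that deviates from the path of $\pi_+^{h,i}$ before step $h$ pays at least $c$, whereas $\pi_+^{h,i}$ pays at most $c/32$ in total. Hence one of $\pi_\pm$ attains $\psi(0)$.

By (7), each of $\pi_\pm$ pays at most $c/16$ after step $h$. It therefore leaves its lane with probability at most $1/16$. Consequently
$$\pm V(\pi_\pm;v)\ge\tfrac78(H-h)\ge H/3.$$
Bound $\psi(W/2)$ using $\pi_-$, and $\psi(-W/2)$ using $\pi_+$. This gives
$$2\psi(0)-\psi(W/2)-\psi(-W/2)\ge WH/3-\Gamma\ge WH/6.\qquad∎$$

### D.4 Proof of Theorem 4

If $R>c/10240$, then $R=\Omega(H\sqrt{\nu mK})$ and we are done. Assume otherwise, and use the random losses of Appendix D.1.

We compare the algorithm with the average of $\pi_+^{h,i}$ and $\pi_-^{h,i}$. This average has value zero under both $\ell^{\rm base}$ and $v$. The first $c$ episodes therefore contribute nonnegative regret, and the next $2W$ contribute at least $-WH$. In the second block of a cycle, the algorithm has seen nothing that depends on that cycle's sign. These episodes contribute zero in expectation.

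In an episode $k\in\mathcal K$, the observed cumulative loss is $c\ell^{\rm base}+(t+\epsilon m/2)v$, up to a constant vector. The variable $t$ is continuous and independent of $(\zeta_k,h,i)$, so $\psi$ is almost surely differentiable at $t\pm m/2$. Every minimizing policy then has $V(\pi;v)=\psi'(t+\epsilon m/2)$, however ties are broken.

Averaging over $\epsilon$ and $t$, the regret of this episode is
$$\frac1{8W}\int_{-W}^W\big(\psi'(t-\tfrac m2)-\psi'(t+\tfrac m2)\big)\,dt=\frac1{8W}\Big(\int_{-W-m/2}^{-W+m/2}\psi'-\int_{W-m/2}^{W+m/2}\psi'\Big).$$
Since $m\le W$, the first interval lies to the left of $-W/2$ and the second to the right of $W/2$. By concavity, the expression is at least
$$\frac m{4W^2}\big(2\psi(0)-\psi(W/2)-\psi(-W/2)\big)\ge0.$$
Lemma 15 now gives
$$R\ge\frac K{16}\cdot\frac12\cdot\frac{mH}{24W}-WH\ge\Big(\frac1{12}-\frac1{64}\Big)H\sqrt{\nu mK}.$$
Since $\nu\ge\kappa/\sqrt6$, the theorem follows. ∎

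## E Analysis of Algorithm 2 (Theorems 6 and 7)

### E.1 Proof of Theorem 6

Episodes are in chronological order here. Define
$$g_k=3u_k-1,\qquad\lambda_k=\sum_{k'<k,\ k'\notin\Omega_k}\hat\ell_{k'},\qquad\tilde p_k=p_ke^{-\eta'\lambda_k},\qquad\Lambda_k=\mathbb E\|q_k-p_k\|_1.$$
Thus $\tilde p_k\le p_k$ includes all earlier estimators, whether or not they have arrived.

Call the policy draw, the transitions and the GR samples of an episode its *private randomness*. By induction, $p_k,q_1,\dots,q_k$ and $u_1,\dots,u_k$ depend only on the separate randomness of step 4 and on the private randomness of the episodes in $\Omega_k$.

Let $\bar\ell_k$ be the expectation of $\hat\ell_k$ over the private randomness of episode $k$. By Lemma 17, $0\le\bar\ell_k\le\ell_k$ and
$$\mathcal R_K\le\frac{HSAK}L+\sum_k\mathbb E\langle q_k-\mu^*,\bar\ell_k\rangle.$$
We split each inner product as
$$\underbrace{\langle q_k-\mu^*,g_k\rangle}_{\text{leader}}+\underbrace{\langle q_k-p_k,\bar\ell_k-g_k\rangle}_{\text{mismatch}}+\underbrace{\langle p_k-\tilde p_k,\bar\ell_k-g_k\rangle}_{\text{delay}}+\underbrace{\langle\tilde p_k-\mu^*,\bar\ell_k-g_k\rangle}_{\text{weight}}.$$

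**Bounding the leader term.** Both $q_k$ and $\mu^*$ have mass $H$. So these terms sum to $3\sum_k\langle q_k-\mu^*,u_k\rangle\le3R$.

**Bounding the mismatch term.** Where $\hat q_k>p_k$, we have $\bar\ell_k-g_k\in[-2,-1]$. Elsewhere, $\bar\ell_k-g_k\in[1,2]$. The term is therefore at most $-\|\hat q_k-p_k\|_1+2\|\hat q_k-q_k\|_1$. Its expectation is at most
$$-\Lambda_k+3\,\mathbb E\|\hat q_k-q_k\|_1.$$

**Bounding the delay term.** Since $0\le p_k-\tilde p_k\le\eta'p_k\lambda_k$, this term is at most $2\eta'\langle p_k,\lambda_k\rangle$.

Let $o_k$ be the number of summands in $\lambda_k$. Then $\sum_ko_k\le\mathfrak D$. Each of these episodes has $d_{k'}\ge k-k'$, so $o_k(o_k+1)/2\le\mathfrak D$ and $o_k\le\sqrt{2\mathfrak D}$.

For each such $k'$, the weight $p_k$ does not depend on the private randomness of episode $k'$. Hence
$$\mathbb E\langle p_k,\hat\ell_{k'}\rangle=\mathbb E\langle p_k,\bar\ell_{k'}\rangle\le\mathbb E\|p_k\|_1\le H+\Lambda_k.$$
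The expected delay terms thus sum to at most $2\eta'H\mathfrak D+3\eta'\sqrt{\mathfrak D}\sum_k\Lambda_k$.

**Bounding the weight term.** In expectation we may replace $\bar\ell_k$ by $\hat\ell_k$. Put $y_k=\hat\ell_k-g_k\ge-2$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,
$$\tilde p_{k+1}=\tilde p_ke^{-\eta'y_k}\le\tilde p_k(1-\eta'y_k+\eta'^2y_k^2).$$
Summing over $k$ gives, coordinatewise,
$$\sum_k\tilde p_ky_k\le\frac{\tilde p_1-\tilde p_{K+1}}{\eta'}+\eta'\sum_k\tilde p_ky_k^2.$$
Also, since $0\le\mu^*\le1$,
$$-\mu^*\sum_ky_k=\frac{\mu^*\ln(SA\,\tilde p_{K+1})}{\eta'}\le\frac{\mu^*\ln(SA)+\tilde p_{K+1}}{\eta'}.$$
Adding these and summing over coordinates,
$$\sum_k\langle\tilde p_k-\mu^*,y_k\rangle\le\frac{H\ln(eSA)}{\eta'}+\eta'\sum_k\langle p_k,y_k^2\rangle.$$
By $y_k^2\le2\hat\ell_k^2+8$ and Lemma 17,
$$\mathbb E\langle p_k,y_k^2\rangle\le2(2HSA+L\Lambda_k)+8(H+\Lambda_k)\le12HSA+10L\Lambda_k.$$

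**Combining the terms.** The total coefficient of $\Lambda_k$ is $-1+\eta'(3\sqrt{\mathfrak D}+10L)=0$. Hence
$$\mathcal R_K\le3R+3\sum_k\mathbb E\|\hat q_k-q_k\|_1+\frac{HSAK}L+\frac{H\ln(eSA)}{\eta'}+2\eta'H\mathfrak D+12\eta'HSAK.$$
Substituting $L$ and $\eta'$ proves the theorem. ∎

### E.2 Tracking the Mean Occupancy Measure

We use the recursive variance reduction of Cutkosky and Orabona (2019), with likelihood ratios. Let $\gamma=\min\{1,\sqrt{3H/K}\}$ and $n=\lceil\gamma K\rceil$. Let $f$ be the density of (1), and put $\omega_k(z)=f(z-u_{k-1})/f(z)$.

Let $\hat q_1$ be the average of $\mu_{\pi(z)}$ over $K$ fresh perturbations. For $k\ge2$, draw fresh perturbations $z_1,\dots,z_n$ and set
$$\hat q_k=(1-\gamma)\hat q_{k-1}+\frac1n\sum_{j=1}^n\big(1-(1-\gamma)\omega_k(z_j)\big)\,\mu_{\pi(\theta_k+z_j)}.\tag{8}$$

**Lemma 16.** *For all $k$, $\mathbb E\|\hat q_k-q_k\|_1\le H\sqrt{3SA/K}$.*

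*Proof.* Condition on everything determined before $z_1,\dots,z_n$ are drawn. A change of variables gives $\mathbb E\,\omega_k=1$ and
$$\mathbb E\big[\omega_k(z)\mu_{\pi(\theta_k+z)}\big]=q(\theta_k+u_{k-1})=q_{k-1}.$$
The ratio $\omega_k$ is a product of $HSA$ independent factors $e^t\exp(-(e^t-1)e^{-G})$, each with some $t\in[0,\eta]$. Since $\eta\le1$, each factor has second moment
$$\frac{e^{2t}}{2e^t-1}=1+\frac{(e^t-1)^2}{2e^t-1}\le1+3\eta^2.$$
Thus $\operatorname{Var}\omega_k\le e^{3H/K}-1$. If $\gamma<1$, this is $e^{\gamma^2}-1\le2\gamma^2$. In all cases,
$$\mathbb E\big(1-(1-\gamma)\omega_k\big)^2=\gamma^2+(1-\gamma)^2\operatorname{Var}\omega_k\le3\gamma^2.$$

Let $e_k=\hat q_k-q_k$. By (8), $e_k$ equals $(1-\gamma)e_{k-1}$ plus a term with conditional mean zero. Using $\|\mu_\pi\|_2^2\le H$,
$$\mathbb E\|e_k\|_2^2\le(1-\gamma)\,\mathbb E\|e_{k-1}\|_2^2+3H\gamma^2/n.$$
Since $\mathbb E\|e_1\|_2^2\le H/K$ and $n\ge\gamma K$, induction gives $\mathbb E\|e_k\|_2^2\le3H/K$. Finally, $\|e_k\|_1\le\sqrt{HSA}\,\|e_k\|_2$. ∎

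### E.3 Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* By Lemmas 12 and 2(a), Theorem 6 applies with $R=H\iota^2/\eta+\beta HK$. Since $\eta=1/\sqrt{SAK}$ and $\kappa\le SA$, we have $R\le7\iota^2H\sqrt{SAK}$. By Lemma 16, the tracking errors sum to at most $H\sqrt{3SAK}$. This proves the regret bound. The total number of planning calls is at most $K+K(1+L+n)$. ∎

*Proof of Corollary 8.* Use the policy $\rho$ from (3) as the full-information learner, with $\xi=0$ and $\sigma_h=1/\eta$ for all $h$. The derivative computations in Lemma 9 apply unchanged.

The potential $U^1(s^1)$ is at least $\max_\pi\langle\mu_\pi,\theta\rangle$, and it equals $H\ln(A)/\eta$ at $\theta=0$. By (4), its stability term for a loss in $[0,1]^{\mathcal X}$ is at most $\eta H^2/2$. The telescoping in Lemma 12 gives $R=H\ln(A)/\eta+\eta H^2K/2$. This is $\tilde O(H^{3/2}\sqrt K)$ for $\eta=1/\sqrt{HK}$.

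A backward pass computes $\rho$, and a forward pass computes $\hat q_k=q_k$ exactly. Each $M_k^h$ can then be drawn directly from its truncated geometric law. Apply Theorem 6, whose proof uses only the marginal law of each coordinate of $\hat\ell_k$. ∎

## F Auxiliary Lemmas

**Lemma 17 (Neu and Bartók, 2016).** *Suppose that an episode with loss $\ell$ and its resampled copies have mean occupancy measure $q$. Then*
$$0\le\mathbb E\hat\ell\le\ell,\qquad\langle q,\ell-\mathbb E\hat\ell\rangle\le\frac{HSA}L,\qquad\mathbb E[\hat\ell(x)^2]\le\min\Big\{\frac2{q(x)},L\Big\}.$$

*Proof.* Given a visit to $x$, the counter is a geometric variable with parameter $q(x)$, truncated at $L$. Its mean is $(1-(1-q(x))^L)/q(x)$, and its second moment is at most $2/q(x)^2$. Hence $\mathbb E\hat\ell=(1-(1-q)^L)\ell$ and $\mathbb E[\hat\ell(x)^2]\le2/q(x)$. The remaining claims follow from $q(1-q)^L\le1/L$ and $\hat\ell^2\le L\hat\ell$. ∎

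**Lemma 18.** *Let $G$ be a vector of independent standard Gumbel variables. Let $g\ge0$ satisfy $\|g\|_2\le\varrho$, and let $F$ be measurable with values in $[0,1]$. Then*
$$\frac d{dt}\mathbb EF(G+tg)\Big|_{t=0}\le\varrho\sqrt{6\iota}\,\big(\mathbb EF(G)+2^{-4\iota}\big).$$

*Proof.* Differentiating the density shows that the left side equals $\mathbb E[F(G)Y]$, where $Y=\sum_jg_j(1-e^{-G_j})$. For $a\ge0$,
$$\mathbb E\,e^{a(1-e^{-G_j})}=\frac{e^a}{1+a}\le e^{a^2/2}.$$
Hence $\Pr[Y>y]\le e^{-y^2/(2\varrho^2)}$ for $y\ge0$. With $y_0=\varrho\sqrt{6\iota}$, integrating this tail gives
$$\mathbb E(Y-y_0)_+\le\frac{\varrho^2}{y_0}e^{-3\iota}\le y_02^{-4\iota}.$$
The claim follows from $FY\le y_0F+(Y-y_0)_+$. ∎
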